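# Learning the Brownian Motion Beyond the Monte Carlo Rate for Parametric Parabolic PDEs: Optimal Error Bounds for Gradient Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the random variables (LRV) and backward quadrature learning (BQL) replace the Gaussian samples of a Monte Carlo estimator by nodes trained with gradient descent. The training problem is nonconvex. The existing analysis of BQL assumes that it is solved, and then recovers only the Monte Carlo rate. We determine how much training gains. If $\lambda_1\ge\lambda_2\ge\cdots$ are the covariance eigenvalues of the parametric integrand, then $M$ independent samples have mean-square error $M^{-1}\sum_i\lambda_i$. For sufficiently smooth integrands, we prove that projected stochastic gradient descent started from these samples reduces the error, in polynomial time, to

$$CM^{\varepsilon}\Big(\frac1M\sum_i\min\{\lambda_i,1/M\}+\frac1{M^2}\Big).$$

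The constant does not depend on the noise or parameter dimension. A layerwise variant achieves the same bound without derivatives and covers discontinuous integrands. For every prescribed spectrum, a lower bound shows that this rate is minimax optimal among equal-weight rules, up to the factor $M^\varepsilon$. As applications, we remove the node-training assumptions from the error analysis of BQL, and we obtain a solver for high dimensional parametric Allen–Cahn type equations with polynomial training cost and a per-query exponent below that of Monte Carlo.

## 1 Introduction

### 1.1 Problem setting and methodological development

Pricing, calibration and control require the solution of one PDE at many parameter values. A standard model class is

$$\partial_tu^p+\mu_p\cdot D_xu^p+\tfrac12\operatorname{Tr}(\sigma_p\sigma_p^\top D_x^2u^p)+f_p(\cdot,u^p,\sigma_p^\top D_xu^p)=0,\qquad u^p(T,\cdot)=g_p,\tag{1.1}$$

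posed on $[0,T)\times\mathbb R^d$ with $p\in\mathbb R^{d_p}$. For large $d$, solvers are built from parametric Gaussian integrals $q\mapsto\mathbb E F(q,\xi)$. Here $q$ contains the parameter and possibly the state, and $\xi\in\mathbb R^n$ is a Brownian increment or a discretized path.

Becker, Jentzen, Müller and von Wurstemberger [4] proposed to start from the Monte Carlo (MC) average $M^{-1}\sum_jF(q,\xi_j)$ and train the samples $\xi_j$ by stochastic gradient descent (SGD). In their Black–Scholes experiment, 8192 learned samples give an $L^2$ error of $1.3\cdot10^{-4}$, against $8.2\cdot10^{-2}$ for 32768 independent samples. Han, Ji and Qi [14] placed this LRV mechanism inside the backward Euler scheme for (1.1), obtaining BQL. Their local bound [14, Proposition 4.2] is the MC error plus generalization and optimization residuals, which their convergence theorem assumes to be small. It leaves open whether training succeeds and why it helps.

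The LRV loss is a squared maximum mean discrepancy, and the same question arises in that literature. Global minimizers can beat MC [22], but descent is only known to find stationary points. Chen, Karvonen, Kanagawa, Briol and Oates [9] ask why such points integrate so well. They show that the error for a fixed function is of smaller order than the discrepancy. For shallow networks, Chen, Rotskoff, Bruna and Vanden-Eijnden [10] show that training can remove the $M^{-1/2}$ fluctuations in an iterated limit, without a rate in $M$.

Spectral rates are known for other algorithms. For bounded kernels, thinning selects $M$ points from a larger pool with bounds of the same spectral type as ours [8, 12]. Optimizing weights on fixed nodes is a convex problem and can give faster rates [3, 15, 18]. These results do not apply to gradient training of node positions, which presents three difficulties:

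(i) *Nonconvexity.* Poor stationary points must be excluded far below the MC error.

(ii) *Dimension.* The nodes do not fill $\mathbb R^n$, so covering arguments are unavailable.

(iii) *Roughness.* Payoffs and ReLU surrogates are not smooth.

### 1.2 Overview of this work

The contributions are the following.

- We prove that SGD, with each node confined to a small ball around its initial position, truncates the covariance spectrum at level $1/M$ (Theorem 4.1). The reason is that *every* constrained stationary point has this accuracy (Proposition 4.2). Learning a Brownian path one increment at a time extends the result to rough integrands.
- We prove a matching lower bound for every spectrum (Theorem 4.4). In the worst case, even a global minimizer of the LRV loss gains essentially nothing over gradient training. We also show that the unconstrained gradient flow beats MC for every integrand with a bounded Hölder derivative (Theorem 4.5).
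- We derive training guarantees for two solvers of (1.1) (Corollaries 5.1 and 5.2).

Section 2 fixes notation and Section 3 specifies the algorithms. Section 4 contains the analysis, Section 5 the applications, and Section 6 the conclusion. Two lemmas and the proof of Theorem 4.5 are in the appendices.

## 2 Preliminaries

### 2.1 Parametric Integrals and Their Spectra

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, let $\rho$ be the law of the query $q$ on a Euclidean space, and let $H=L^2(\rho;\mathbb R^{d_{\rm out}})$, with norm $\|\cdot\|$. We regard an integrand as a map $\theta\mapsto F(\theta)=F(\cdot,\theta)\in H$. Its mean is $\gamma F$ and its covariance operator is $\Sigma_F$. Derivatives $D^l$ act on $\theta$, and $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm of a tensor. The risk of $M\ge2$ nodes is

$$R(\theta)=\Big\|\frac1M\sum_{j=1}^MF(\theta_j)-\gamma F\Big\|^2 .$$

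Independent Gaussian nodes give $\mathbb ER=\operatorname{tr}\Sigma_F/M$.

For a positive trace-class operator $A$ with decreasing eigenvalues $\lambda_i(A)$, set

$$S(A,t)=\sum_i\min\{\lambda_i(A),t\}=\inf_\Pi\big\{t\operatorname{rank}\Pi+\operatorname{tr}((\mathrm{Id}-\Pi)A)\big\},\qquad \Lambda_M(A)=\frac{S(A,1/M)}M+\frac1{M^2}.\tag{2.1}$$

The infimum is over finite-rank orthogonal projections. Thus $S$ is increasing and concave in $A$. For $c\ge1$ and $A'\succeq0$,

$$S(cA+A',t)\le cS(A,t)+\operatorname{tr}A',\qquad S(A,ct)\le cS(A,t).\tag{2.2}$$

We always have $\Lambda_M(A)=o(1/M)$. If $\lambda_i\asymp i^{-b}$ with $b>1$, then $\Lambda_M\asymp M^{-2+1/b}$.

### 2.2 Probabilistic Tools

We use four standard facts; see [1, Theorem 2.2.3] for the third and [7] for the first and last.

- *Poincaré inequality:* $\operatorname{Var}_\gamma\phi\le\int|\nabla\phi|^2d\gamma$.
- *Hermite expansion:* if $\phi^{[i]}$ is the degree-$i$ component of $\phi$, then $\int|D^l\phi|^2d\gamma=\sum_i(i)_l\|\phi^{[i]}\|_{L^2(\gamma)}^2$, where $(i)_l=i(i-1)\cdots(i-l+1)$.
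- *Sudakov–Fernique inequality:* if separable centered Gaussian processes satisfy $\mathbb E(X_h-X_{h'})^2\le\mathbb E(Y_h-Y_{h'})^2$, then $\mathbb E\sup_h(X_h+c_h)\le\mathbb E\sup_h(Y_h+c_h)$ for deterministic $c_h$.
- *Efron–Stein inequality:* $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z^{(j)})_+^2$, where $Z^{(j)}$ is obtained by resampling the $j$th independent input of $Z$.

## 3 Node Learning Method

### 3.1 Constrained Learning of the Nodes

Fix an integer $k\ge10$ and put $a=M^{-2/k}$. For later use, each node may have its own integrand $F_j$. Define

$$r(\theta)=\frac1M\sum_j\big(F_j(\theta_j)-\gamma F_j\big),\qquad\mathcal L(\theta)=\tfrac12\|r(\theta)\|^2.$$

We use the inner product $\langle v,w\rangle_M=M^{-1}\sum_jv_j\cdot w_j$, with norm $|\cdot|_M$. Then $(\nabla\mathcal L)_j=DF_j(\theta_j)^*r(\theta)$. An *oracle* is an unbiased random estimate $g(\theta)$ of $\nabla\mathcal L(\theta)$.

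**Algorithm 1 (projected SGD).**

1. Draw independent $\xi_1,\dots,\xi_M\sim\gamma$. Set $\theta=\xi$ and $\mathcal C=\{\theta:\ |\theta_j-\xi_j|\le a\text{ for all }j\}$.
2. Repeat $M^4$ times: average $nM^4$ fresh copies of $g(\theta)$ to obtain $\bar g$, and replace $\theta$ by the projection of $\theta-\bar g/(2M)$ onto $\mathcal C$.
3. Return the last iterate $\widehat\theta$.

When all $F_j$ equal a differentiable $F$, we use the stochastic gradient of [4]:

$$g_j=DF(q,\theta_j)^\top\Big(\frac1M\sum_lF(q,\theta_l)-F(q,Z)\Big),\qquad(q,Z)\sim\rho\otimes\gamma.\tag{3.1}$$

In this case, Algorithm 1 is the LRV method with a projection added.

### 3.2 Layerwise Learning of the Brownian Motion

For rough $F$, we build each node as the endpoint of a Brownian path on a geometric time grid. Fix $\beta\in(0,1]$ and set

$$I=\lceil\beta^{-1}\log_2M\rceil,\qquad s_i=2^{-i},\qquad U_i(x)=\mathbb EF(x+\sqrt{s_i}Z),\quad Z\sim\gamma.$$

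Given positions $x_j^{i-1}$, put $G_j(q,z)=F(q,x_j^{i-1}+\sqrt{s_i}z)$. The integrands at level $i$ are

$$F_j(\theta)=\mathbb EG_j(\cdot,\theta+Z)=U_i(x_j^{i-1}+\sqrt{s_i}\theta),\qquad\text{so that}\quad\gamma F_j=U_{i-1}(x_j^{i-1}).\tag{3.2}$$

Gaussian integration by parts shows that, for independent $q\sim\rho$ and $Z,Z'\sim\gamma$,

$$g_j=\Big(G_j(q,\theta_j+Z)\cdot\frac1M\sum_l\big[G_l(q,\theta_l+Z')-G_l(q,\sqrt2Z')\big]\Big)Z\tag{3.3}$$

is an oracle. This is the Gaussian smoothing estimator of [17], and it needs only values of $F$.

**Algorithm 2 (layerwise learning).**

1. Set $x_j^0=0$ for all $j$.
2. For $i=1,\dots,I$, run Algorithm 1 with (3.2)–(3.3) and fresh samples. Call its initial point $\xi^i$ and its output $\widehat\theta^i$. Set $x_j^i=x_j^{i-1}+\sqrt{s_i}\,\widehat\theta^i_j$.
3. Return $\widehat\theta_j=x_j^I+\sqrt{s_I}\,\xi_j^{I+1}$, with fresh independent $\xi_j^{I+1}\sim\gamma$.

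Each algorithm uses $O(nM^9\log M)$ evaluations of $F$ or $DF$. Neither needs any information about $\Sigma_F$.

## 4 Theoretical Analysis

### 4.1 Analytical Framework and Main Error Estimate

For an integrand that is $C^k$ in $\theta$, define the envelopes

$$b(q,\theta)=\max_{0\le l\le k}\ \sup_{|v|\le1}|D^lF(q,\theta+v)|,\qquad B(\theta)=\|b(\cdot,\theta)\|_{L^k(\rho)}.$$

We work under one of two assumptions.

**(H1)** $F$ is $C^k$ in $\theta$ and $\|B\|_{L^k(\gamma)}\le K$.

**(H2)** $\|F\|_{L^{2k}(\rho\otimes\gamma)}\le K$ and, for a Brownian motion $W$ in $\mathbb R^n$,

$$\mathbb E\big\|F(W_1)-\mathbb E[F(W_1)\mid W_{1-s}]\big\|^2\le K^2s^\beta,\qquad0<s\le1.$$

The last condition is fractional smoothness in the sense of [13]. By the Poincaré inequality, it holds with $\beta=1$ if $\|DF\|_{L^2(\rho\otimes\gamma)}\le K$. Indicators of half-spaces satisfy it with $\beta=1/2$.

In this section and Appendix A, $C$ depends only on $k$, $\beta$ and $K$. In particular, it is independent of $n$, $\rho$ and $M$.

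**Theorem 4.1 (Error after training).**

(a) *Under (H1), Algorithm 1 with the oracle (3.1) satisfies $\mathbb ER(\widehat\theta)\le CM^{10/k}\Lambda_M(\Sigma_F)$.*

(b) *Under (H2), Algorithm 2 satisfies $\mathbb ER(\widehat\theta)\le CM^{12/k}\Lambda_M(\Sigma_F)$.*

Both parts follow from one local estimate. Let $F_1,\dots,F_M$ be random $C^k$ integrands with envelopes $b_j,B_j$, measurable with respect to a $\sigma$-field $\mathcal G$ independent of $\xi$. We call them, together with their oracle, *admissible* if

$$\max_j\mathbb EB_j(\xi_j)^k\le C,\qquad\mathbb E\varsigma^2\le Cn,\quad\text{where }\ \varsigma^2=\sup_{\theta\in\mathcal C}\mathbb E\big[|g(\theta)|_M^2\mid\mathcal G,\xi\big].$$

Put $\bar\Sigma=M^{-1}\sum_j\mathbb E\Sigma_{F_j}$. Proposition 4.3 below shows that Algorithm 1 then satisfies

$$\mathbb E\|r(\widehat\theta)\|^2\le CM^{10/k}\Lambda_M(\bar\Sigma).\tag{4.1}$$

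**Proof of Theorem 4.1.** For (a), on $\mathcal C$ we have $|g_j|\le b(q,\xi_j)\big(M^{-1}\sum_lb(q,\xi_l)+b(q,Z)\big)$. Hence $\mathbb E\varsigma^2\le4K^4$, and (4.1) applies. We prove (b) in four steps.

*Step 1: Trained paths are nearly Brownian.* Fix $j$ and $0\le i\le I$. Put $X=x_j^i+\sqrt{s_i}\,\xi_j^{i+1}$ and $\delta^l=\widehat\theta_j^l-\xi_j^l$, with $\delta^0=0$. We attach each trained displacement to the *next* increment:

$$X=\sum_{l=1}^i\sqrt{s_l}\,(\xi_j^l+v^l)+\sqrt{s_i}\,(\xi_j^{i+1}+v^{i+1}),\qquad v^l=\sqrt2\,\delta^{l-1}\ (l\le i),\quad v^{i+1}=\delta^i.$$

Each $v^l$ is determined before $\xi_j^l$ is drawn, and $\sum_l|v^l|^2\le2Ia^2\le C$. Let

$$d\mathbb Q=\mathcal E\,d\mathbb P,\qquad\mathcal E=\exp\Big(-\sum_lv^l\cdot\xi_j^l-\frac12\sum_l|v^l|^2\Big).$$

Under $\mathbb Q$, the vectors $\xi_j^l+v^l$ are independent standard Gaussians. Consequently, with $\widetilde X=x_j^i-\sqrt{s_i}\delta^i$, the pair $(\widetilde X,X)$ has the law of $(W_{1-s_i},W_1)$ under $\mathbb Q$.

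The bound on $\sum_l|v^l|^2$ gives $\mathbb E_{\mathbb Q}\mathcal E^{-2-2k}\le C$. For any $Y\ge0$, the Cauchy–Schwarz and Markov inequalities therefore yield $\mathbb EY\le C(\mathbb E_{\mathbb Q}Y^2)^{1/2}$ and

$$\mathbb EY\le M^{1/k}\,\mathbb E_{\mathbb Q}Y+\mathbb E[Y;\mathcal E^{-1}>M^{1/k}],\qquad\mathbb E[Y;\mathcal E^{-1}>M^{1/k}]\le\frac CM(\mathbb E_{\mathbb Q}Y^2)^{1/2}.\tag{4.2}$$

In particular,

$$\mathbb E\int|F(q,X)|^k\rho(dq)\le C.\tag{4.3}$$

*Step 2: Every level is admissible.* At level $i$, let $c_j(q)=(\mathbb E_Z|G_j(q,\xi_j^i+Z)|^8)^{1/8}$. Jensen's inequality and (4.3), at index $i-1$, give $\mathbb E\int c_j^k\,d\rho\le C$. For $|v|\le1$, a Gaussian shift and Cauchy–Schwarz give

$$\mathbb E_Z|G_j(q,\xi_j^i+v+Z)|^4\le e^{1/2}c_j(q)^4.\tag{4.4}$$

The tensor $D^lF_j(q,\theta)$ consists of the degree-$l$ Hermite coefficients of $G_j(q,\theta+\cdot)$. By Bessel's inequality, $|D^lF_j(q,\theta)|^2\le l!\,\mathbb E_Z|G_j(q,\theta+Z)|^2$. Hence $b_j(q,\xi_j^i)\le Cc_j(q)$.

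By (4.4) and $\mathbb E|Z|^4\le3n^2$, the conditional second moment of (3.3) is, uniformly on $\mathcal C$, at most

$$Cn\int c_j^2\ \frac1M\sum_l\big(c_l^2+\mathbb E_{Z'}|G_l(q,\sqrt2Z')|^2\big)\,d\rho .$$

By (4.3), this has expectation at most $Cn$.

*Step 3: Covariances.* Let $X$ be the variable of Step 1 at index $i-1$. Jensen's inequality gives $\langle h,\mathbb E\Sigma_{F_j}h\rangle\le\mathbb E\langle h,F(X)-\gamma F\rangle^2$ for $h\in H$. The first part of (4.2) now gives $\mathbb E\Sigma_{F_j}\preceq M^{1/k}\Sigma_F+A'$, where $A'\succeq0$ and

$$\operatorname{tr}A'=\mathbb E\big[\|F(X)-\gamma F\|^2;\ \mathcal E^{-1}>M^{1/k}\big]\le C/M.$$

By (2.2) and (4.1), the residual $r^i=M^{-1}\sum_j[U_i(x_j^i)-U_{i-1}(x_j^{i-1})]$ satisfies $\mathbb E\|r^i\|^2\le CM^{11/k}\Lambda_M(\Sigma_F)$.

*Step 4: Summation.* Since $U_0(0)=\gamma F$,

$$\frac1M\sum_jF(\widehat\theta_j)-\gamma F=\sum_{i=1}^Ir^i+\frac1M\sum_j\big[F(\widehat\theta_j)-U_I(x_j^I)\big].$$

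Given the first $I$ levels, the last $M$ summands are independent and centered. Take $i=I$ in Step 1, so that $X=\widehat\theta_j$. Conditional expectation minimizes the mean-square distance, so (4.2) and (H2) give

$$\mathbb E\|F(X)-U_I(x_j^I)\|^2\le\mathbb E\|F(X)-U_I(\widetilde X)\|^2\le M^{1/k}K^2s_I^\beta+C/M\le CM^{1/k-1}.$$

The last average thus has second moment at most $CM^{1/k-2}$. The triangle inequality and $(I+1)^2\le CM^{1/k}$ complete the proof. ∎

**Remark.** In our notation, the local estimate of [14] reads $R\le\operatorname{tr}\Sigma_F/M+2\varepsilon^{\rm gen}+\delta^{\rm opt}$. Theorem 4.1 has no unquantified residual. It also replaces each $\lambda_i$ by $\min\{\lambda_i,1/M\}$, at the price of a factor $M^{O(1/k)}$.

### 4.2 Local Landscape and Optimization Errors

Throughout this subsection the family $(F_j)$ is admissible. For functions $\phi=(\phi_j)_{j\le M}$, write

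$$P_M\phi=\frac1M\sum_j\phi_j(\xi_j),\qquad P\phi=\frac1M\sum_j\gamma\phi_j.$$

The stationarity gap at $\theta\in\mathcal C$ is

$$\operatorname{Gap}(\theta)=\max_{y\in\mathcal C}\langle\nabla\mathcal L(\theta),\theta-y\rangle_M=\frac1M\sum_j\big[(\nabla\mathcal L)_j\cdot(\theta_j-\xi_j)+a|(\nabla\mathcal L)_j|\big].$$

It vanishes exactly at the constrained stationary points.

**Proposition 4.2 (No poor stationary points).** *There is a random variable $\Psi\ge0$, determined by $(\mathcal G,\xi)$, such that $\mathbb E\Psi^2\le CM^{10/k}\Lambda_M(\bar\Sigma)$ and*

$$\|r(\theta)\|^2\le2\operatorname{Gap}(\theta)+\Psi^2\qquad\text{for all }\theta\in\mathcal C.$$

The proof compares the quadrature error of a test function with the $L^1$ norm of its gradient. This idea appears, for polynomials and well-distributed points, in work on spherical designs [6, 19]. Here Gaussian estimates replace the geometric information.

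**Proof.** *Step 1: Reduction to the initial sample.* For $h\in H$ with $\|h\|\le1$, let

$$\phi_j(x)=\langle h,F_j(x)-\gamma F_j\rangle,\qquad\omega_j(x)=\sup_{|v|\le a}|\nabla\phi_j(x+v)-\nabla\phi_j(x)|,$$

and define

$$\Psi=\sup_{\|h\|\le1}\big\{P_M\phi-aP_M|\nabla\phi|+3aP_M\omega\big\}.$$

For $\theta\in\mathcal C$ we have

$$\phi_j(\theta_j)\le\phi_j(\xi_j)+\nabla\phi_j(\theta_j)\cdot(\theta_j-\xi_j)+2a\omega_j(\xi_j),$$
$$0\le a|\nabla\phi_j(\theta_j)|-a|\nabla\phi_j(\xi_j)|+a\omega_j(\xi_j).$$

If $r=r(\theta)\ne0$, take $h=r/\|r\|$, so that $\nabla\phi_j(\theta_j)=(\nabla\mathcal L)_j/\|r\|$. Adding the two inequalities and averaging over $j$ gives $\|r\|\le\operatorname{Gap}(\theta)/\|r\|+\Psi$. This implies the claimed inequality.

It remains to estimate $\Psi$. Since $\Psi\le C(P_MB+PB)$ and $\Lambda_M\ge M^{-2}$, we may assume that $M$ exceeds a constant depending on $k$.

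*Step 2: Spectra of the derivatives.* Consider the linear maps

$$V^0_j(x)h=\phi_j(x),\qquad V_j^l(x)h=a^lD^l\phi_j(x)\quad(1\le l\le k).$$

Their Hilbert–Schmidt norms are at most $B_j(x)+\gamma B_j$. Put $A_l=\mathbb EP(V^{l*}V^l)$. Then $A_0=\bar\Sigma$ and $\operatorname{tr}A_k\le Ca^{2k}=CM^{-4}$. For $i\ge1$ and $1\le l<k$,

$$a^{2l}(i)_l\le1+(a^2i)^k\le C\big(1+a^{2k}(i)_k\big).$$

The Hermite expansion gives $A_l\preceq C(\bar\Sigma+A_k)$. By (2.2), $\Lambda_M(A_l)\le C\Lambda_M(\bar\Sigma)$.

*Step 3: Comparison of empirical and Gaussian averages.* Write $X_l=P|V^lh|$ and $\widehat X_l=P_M|V^lh|$. Apply Lemma A.1 to each $V^l$ with $l<k$, taking $\psi=\pm|\cdot|$ and $\kappa=1/2$. Apply it also to $V^0$ with $\psi(x)=x$ and $\kappa=a/100$. The maximum $\Delta$ of the resulting errors satisfies

$$\mathbb E\Delta^2\le Ca^{-2}M^{6/k}\Lambda_M(\bar\Sigma)=CM^{10/k}\Lambda_M(\bar\Sigma).$$

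Simultaneously for all $\|h\|\le1$,

$$\widehat X_l\le3X_l+2\Delta,\qquad X_l\le3\widehat X_l+2\Delta,\qquad P_M\phi\le\frac a{100}(\widehat X_0+X_0)+\Delta.$$

With $\widehat K=(PB^2)^{1/2}$, Lemma A.2 gives

$$aX_0\le\frac\pi2X_1,\qquad\sum_{l=2}^{k-1}X_l\le\frac{X_1}{100}+\frac{C\widehat K}M.$$

Taylor's formula gives $aP_M\omega\le\sum_{l=2}^{k-1}\widehat X_l+a^kP_MB$. Combining these estimates, we obtain

$$P_M\phi-\widehat X_1+3aP_M\omega\le\Big(\frac\pi{50}-\frac13+\frac9{100}\Big)X_1+C\Delta+\frac{C(\widehat K+P_MB)}M.$$

The coefficient of $X_1$ is negative, and the other terms do not depend on $h$. Their second moments give the bound on $\mathbb E\Psi^2$. ∎

Proposition 4.2 is a gradient domination inequality. Passing from such an inequality to a convergence rate is standard (see, e.g., [21]), and we give the stochastic version that we need.

**Proposition 4.3 (Local training error).** *For an admissible family, Algorithm 1 satisfies (4.1).*

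**Proof.** Let $B_*=\max_j\max\{B_j(\xi_j),\gamma B_j\}$. On $\mathcal C$ we have $\|r\|\le P_MB+PB\le2B_*$. The second derivative of $\mathcal L$ in a direction $v$ is

$$\Big\|\frac1M\sum_jDF_j(\theta_j)v_j\Big\|^2+\Big\langle r,\frac1M\sum_jD^2F_j(\theta_j)[v_j,v_j]\Big\rangle\le3B_*^2|v|_M^2.$$

The event $\{3B_*^2>M\}$ has probability at most $CM^{1-k/2}\le CM^{-4}$. Since $\mathbb E(P_MB+PB)^4\le C$, it contributes at most $CM^{-2}$ to (4.1).

Condition on $(\mathcal G,\xi)$ outside this event. The next iterate $\theta^+$ minimizes $\langle\bar g,y-\theta\rangle_M+M|y-\theta|_M^2$ over $y\in\mathcal C$. Taylor's formula and Young's inequality therefore give, for every $y\in\mathcal C$,

$$\mathcal L(\theta^+)\le\mathcal L(\theta)+\langle\bar g,y-\theta\rangle_M+M|y-\theta|_M^2+\frac{|\bar g-\nabla\mathcal L(\theta)|_M^2}{2M}.$$

Take $y=\theta+M^{-3}(y^*-\theta)$, where $y^*$ attains $\operatorname{Gap}(\theta)$. This point does not depend on the current batch, and $|y^*-\theta|_M\le2$. Averaging over the batch and using $\operatorname{Gap}\ge\mathcal L-\Psi^2/2$, we get

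$$\mathbb E[\mathcal L(\theta^+)\mid\theta]\le(1-M^{-3})\mathcal L(\theta)+M^{-3}\Big(\frac{\Psi^2}2+\frac4{M^2}+\frac{\varsigma^2}{2nM^2}\Big).$$

After $M^4$ steps, the expected loss is at most $e^{-M}\mathcal L(\xi)$ plus the last bracket. Taking expectations over $(\mathcal G,\xi)$ proves (4.1). ∎

### 4.3 Optimality and the Unconstrained Flow

**Theorem 4.4 (Lower bound for every spectrum).** *Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ satisfy $\sum_i\lambda_i\le1$, and define $\Lambda_M(\lambda)$ as in (2.1). Let $M\ge\max\{M_0,1/\lambda_2\}$, where $M_0$ is an absolute constant. There exist $n$, $\rho$ and a scalar integrand $F$ satisfying (H1) and (H2) with $K=1$, such that $\lambda_i(\Sigma_F)\le\lambda_i$ for all $i$ and*

$$\inf_{\theta\in(\mathbb R^n)^M}R(\theta)\ge e^{-C\sqrt{\log M}}\,\Lambda_M(\lambda).$$

**Proof.** *Step 1: A one-dimensional obstruction.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t\ge1$, put $\psi(x)=\chi(t(x-t))$. The Gaussian tail function $\bar\Phi$ satisfies

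$$\bar\Phi(t+1/t)\ge\kappa\bar\Phi(t),\qquad\bar\Phi(t-1)\le Ce^t\bar\Phi(t),$$

with an absolute $\kappa\in(0,1)$. Thus $\gamma(\psi^2)\ge\kappa\bar\Phi(t)\ge\kappa\,\gamma\psi$.

Let $s=\kappa/8$. By continuity, for $M\ge M_0$ we can choose $t$ with $\gamma\psi=s/M$. Then $t\le C\sqrt{\log M}$ and $\bar\Phi(t)\le1/M$.

For any reals $x_1,\dots,x_M$, put $X=\sum_j\psi(x_j)$ and $Y=\sum_j\psi(x_j)^2\le X^2$. If $|X-s|\le s$, then $Y\le4s^2=\kappa s/2$, whereas $M\gamma(\psi^2)\ge\kappa s$. In all cases,

$$|X-M\gamma\psi|^2+|Y-M\gamma(\psi^2)|^2\ge(\kappa s/2)^2.\tag{4.5}$$

*Step 2: One obstruction in each coordinate.* Let $\rho$ be uniform on $[-\sqrt3,\sqrt3]^{2n}$, so that the coordinates $q_i$ are orthonormal. Define

$$F(q,x)=\sum_{i=1}^nw_i\big(q_{2i-1}\psi(x^{(i)})+q_{2i}\psi(x^{(i)})^2\big),\qquad w_i^2=\min\{M\lambda_{2i},1\}.$$

The operator $\Sigma_F$ is block diagonal with $2\times2$ blocks. Block $i$ has trace at most $2sw_i^2/M\le\lambda_{2i}$. Hence $\lambda_i(\Sigma_F)\le\lambda_i$.

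By (4.5), every configuration has $R(\theta)\ge(\kappa s/2)^2M^{-2}\sum_{i\le n}w_i^2$. Since $\lambda_2\ge1/M$,

$$\sum_{i\ge1}\min\{\lambda_{2i},1/M\}\ge\frac12\sum_{i\ge2}\min\{\lambda_i,1/M\}\ge\frac M6\Lambda_M(\lambda).$$

For large enough $n$, it follows that $\inf R\ge c\Lambda_M(\lambda)$ with an absolute $c>0$.

*Step 3: Normalization.* Let $V(x)=\sum_iw_i^2\mathbf 1\{x^{(i)}>t-1\}$. Under $\gamma$ this is a sum of independent $[0,1]$-valued variables, with mean at most $M\bar\Phi(t-1)\le Ce^t$. Hence $\|V\|_{L^k(\gamma)}\le Ce^t$.

The derivative tensors of $F$ are diagonal, so $|D^lF(q,x+v)|\le Ct^{2k}\sqrt{V(x)}$ for $1\le l\le2k$ and $|v|\le1$. Khintchine's inequality gives $\|F(\cdot,x)\|_{L^{2k}(\rho)}\le C\sqrt{V(x)}$. Thus (H1) holds with $2k$ in place of $k$ and with $K=Ct^{2k}e^{t/2}\le e^{C\sqrt{\log M}}$.

This implies (H1) and (H2) with the same $K$. Dividing $F$ by $K\ge1$ finishes the proof. ∎

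Theorems 4.1 and 4.4 identify $\Lambda_M$ as the minimax risk up to a factor $M^{O(1/k)}$. For $\lambda_i\asymp i^{-b}$, the optimal root-mean-square exponent is $1-1/(2b)$, up to $O(1/k)$. The hard instance is the heat equation with the smooth terminal conditions $F(q,\cdot)$.

The projection is not needed merely to beat MC.

**Theorem 4.5 (Unconstrained flow).** *Let $F:\mathbb R^n\to H$ be $C^1$, with $\|DF\|_{\rm HS}\le1$ and $\|DF(x)-DF(y)\|_{\rm op}\le|x-y|^\alpha$ for some $\alpha\in(0,1]$. Put $A=\int DF\,DF^*d\gamma$. Let $\lambda,\delta\in(0,1]$ satisfy*

$$E^2:=\frac{4S(A,\lambda)}{\delta M}\le\lambda^{1+1/\alpha}.$$

*Then, with probability at least $1-2\delta$, every solution of $\dot\theta=-\nabla\mathcal L(\theta)$, $\theta(0)=\xi$, satisfies $R(\theta(t))\le16E^2$ for all $t\ge1/\lambda$.*

The proof is in Appendix B. Since $S(A,\lambda)\to0$ as $\lambda\to0$, the limiting risk is always $o(1/M)$ in probability. If $\alpha=1$ and the eigenvalues of $A$ decay faster than every power, it is $O(M^{-2+\varepsilon})$ in probability for every $\varepsilon>0$.

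## 5 Applications to Parametric Semilinear PDEs

### 5.1 Example 1: Backward Quadrature Learning

Consider BQL with $N$ uniform steps of length $\Delta t$ and a fixed initial state. We adopt the assumptions of [14, Section 4.1 and Proposition 4.2] on the data and surrogates. Uniformly in $p$, the data are Lipschitz in $(x,y,z)$, $1/2$-Hölder in time, and bounded at the origin. The continuation surrogates $\widehat y_i^{\rm con}$ are uniformly Lipschitz in $x$, with uniform linear growth.

Let $\mathcal E_{\rm total}$ be the sum of the maximal mean-square $Y$-error and the time-integrated mean-square $Z$-error. For large $N$, Theorem 4.1 of [14] states that

$$\mathcal E_{\rm total}\le\frac CN+C\sum_{i<N}\Big(\Delta t\,r_{i,Z}+\frac{r_{i,Y}+r_{i,\rm con}}{\Delta t}\Big).\tag{5.1}$$

Here $r_{i,Z}$ and $r_{i,Y}$ are the squared quadrature errors, and $r_{i,\rm con}$ is the squared surrogate fitting error. All three are measured under the law $\rho_i$ of the parameter and Euler state $q=(p,x)$. Define

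$$y^+(q,\theta)=\widehat y_{i+1}^{\rm con}\big(p,\,x+\mu_p(t_i,x)\Delta t+\sigma_p(t_i,x)\sqrt{\Delta t}\,\theta\big),\qquad G=y^++\Delta t\,f_p\big(t_i,x,y^+,\widehat z_i(q)\big),$$

where $\widehat z_i$ is the trained $Z$-quadrature. The normalized integrands are

$$F_i^Z=y^+\theta,\qquad F_i^Y=\frac{G(q,\theta)-G(q,0)}{\sqrt{\Delta t}}.$$

**Corollary 5.1.** *Fix $\varepsilon\in(0,1)$. Train each set of BQL nodes, in the form $\sqrt{\Delta t}\,\widehat\theta_j$, by Algorithm 2 with $\beta=1$ and $k\ge12/\varepsilon$. Then, with $C$ independent of $M$ and $N$,*

$$\mathbb E\,\mathcal E_{\rm total}\le\frac CN+CM^\varepsilon\sum_{i<N}\mathbb E\big[\Lambda_M(\Sigma_{F_i^Z})+\Lambda_M(\Sigma_{F_i^Y})\big]+CN\sum_{i<N}\mathbb E\,r_{i,\rm con}.$$

*If $g_p$ and the surrogates also have uniformly Lipschitz $x$-gradients, the middle term is $O(1/N)$ as soon as $M\ge N^{1/(1-\varepsilon)}$.*

**Proof.** The risks of $F_i^Z$ and $F_i^Y$ are $\Delta t\,r_{i,Z}$ and $r_{i,Y}/\Delta t$. Both integrands and their weak $\theta$-gradients are bounded by $C(1+|x|)(1+|\theta|^2)$. The Euler states have bounded moments of all orders, so (H2) holds uniformly in $i$ and $N$. Apply Theorem 4.1(b) conditionally on the earlier training, and insert the result in (5.1).

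Under the additional assumption, Taylor's formula shows that each integrand is linear in $\theta$ up to an $L^2$ remainder of order $\sqrt{\Delta t}$. The linear part has covariance of rank at most $d$. By (2.2), $\Lambda_M\le C(M^{-2}+(MN)^{-1})$. For $M\ge N$, the middle term is therefore at most $CM^{\varepsilon-1}$. ∎

For comparison, [14, Theorem 4.4] uses $M\ge cN^2$ and assumes that the node-training residuals are small.

### 5.2 Example 2: Reaction–Diffusion Equations

For the next class no surrogate is needed, and every source of error is controlled. In (1.1), let $p\in[0,1]^{d_p}$, let $\mu_p$ and $\sigma_p$ be constant in $(t,x)$, and let $g_p$ take values in $[0,1]$. Let the generator be a fixed polynomial $f(u)$ with $f(0)\ge0\ge f(1)$. This includes the Fisher–KPP and rescaled Allen–Cahn equations, on any time horizon.

Suppose that $|\mu_p|,|\sigma_p|\le L$ for some $L\ge1$. Suppose also that $(p,x)\mapsto g_p(x)$ and $p\mapsto(x_p,\mu_p,\sigma_p)$ are $L$-Lipschitz, where $x_p$ is the evaluation point. Let $u^p$ be the $[0,1]$-valued mild solution. Cost counts arithmetic operations, random draws, and evaluations of the data and of standard scalar functions.

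**Corollary 5.2.** *For every $\eta>0$ there is $C=C(f,T,\eta)$ with the following property. For $\epsilon\in(0,1/2)$, training at cost $C(d\,d_pL/\epsilon)^C$ produces a function $\widehat u$ with*

$$\mathbb E\int_{[0,1]^{d_p}}|\widehat u(p)-u^p(0,x_p)|^2dp\le\epsilon^2,$$

*and each evaluation of $\widehat u$ costs at most $C(d\,d_pL)^C\epsilon^{-2+4/(d_p+4)-\eta}$.*

**Proof.** *Step 1: Representation.* We use the voting model of [2]. Let $c_0,\dots,c_m$ be the Bernstein coefficients of $f$ in a degree $m\ge2$. Since $c_0\ge0\ge c_m$, the numbers $l/m+c_l/\nu$ lie in $[0,1]$ for large $\nu$. Let $\Phi:[0,1]^m\to[0,1]$ be the multi-affine function taking the $l$th of these values at the vertices with $l$ ones. Then $\Phi(y,\dots,y)=y+f(y)/\nu$, and $\Phi$ is 1-Lipschitz in each variable.

Start a particle at $x_p$. Particles diffuse with coefficients $\mu_p,\sigma_p$ and split into $m$ children at rate $\nu$. Assign to each particle alive at time $T$ the value of $g_p$ at its position, and pass these values to the root through $\Phi$. Conditioning on the first split gives the mild form of (1.1), so the root has mean $u^p(0,x_p)$.

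The total number of particles has an exponential tail. It exceeds $J=\lceil C\log(1/\epsilon)\rceil$ with probability at most $\epsilon/2$. Let $F$ be zero on this event and equal to the root value otherwise.

Label the particles breadth first. Generate each lifetime $\tau_i$ from one Gaussian variable by the quantile transform, and each displacement from $d$ more. Then $F=F(p,\theta)$ with $n=J(d+1)$. Below, $\Upsilon\ge1$ denotes quantities bounded by $C(d\,d_pLJ)^C$.

*Step 2: Verification of (H2).* Let $W_1,W_1'$ be conditionally independent given $W_{1-s}$. The quantile map has a derivative of linear growth, so the corresponding lifetimes satisfy $\mathbb E\sum_i|\tau_i-\tau_i'|\le CJ\sqrt s$. Given the earlier lifetimes, each death time has density at most $\nu$.

Outside an event of probability $CJs^{1/4}$, we therefore have $\sum_i|\tau_i-\tau_i'|\le s^{1/4}$, and none of the first $J$ death times is within $s^{1/4}$ of $T$. In that case the first $J$ particles branch identically in the two systems, and

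$$|F(p,W_1)-F(p,W_1')|\le\Upsilon\big(s^{1/8}(1+|W_1|)+|W_1-W_1'|\big).$$

As $0\le F\le1$, it follows that $\mathbb E\|F(W_1)-F(W_1')\|^2\le\Upsilon s^{1/4}$. So $F/\Upsilon$ satisfies (H2) with $K=1$, $\beta=1/4$ and every $k$.

*Step 3: Spectrum.* The genealogy does not depend on $p$, so $F(\cdot,\theta)$ is $\Upsilon(1+|\theta|)$-Lipschitz. In (2.1), project onto the functions that are constant on $\ell^{d_p}$ equal subcubes, with $\ell=\lfloor M^{1/(d_p+2)}\rfloor$. This gives

$$S(\Sigma_F,1/M)\le\ell^{d_p}/M+\Upsilon\ell^{-2}\le\Upsilon M^{-2/(d_p+2)}.$$

Apply Algorithm 2 to $F/\Upsilon$ and set $\widehat u=M^{-1}\sum_jF(\cdot,\widehat\theta_j)$. By Theorem 4.1(b), $\mathbb ER\le\Upsilon M^{12/k-1-2/(d_p+2)}$. Choose $k$ large in terms of $\eta$, and take the least $M\ge2$ for which this bound is at most $\epsilon^2/4$. A query uses $M$ evaluations of $F$, and training uses $O(nM^9\log M)$. ∎

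Sampling methods such as multilevel Picard approximation [5] have per-query exponent at least $2$. Tabulating a Lipschitz function of $p$ takes $\epsilon^{-d_p}$ offline solves. Corollary 5.2 lowers the first exponent while keeping the training exponent independent of $d$ and $d_p$.

## 6 Conclusion

Gradient training of Brownian nodes truncates the MC variance spectrum at level $1/M$, in every dimension. Up to a factor $M^{O(1/k)}$, no placement of equally weighted nodes does better in the worst case.

The optimal rate is proved for projected SGD with large batches. Its polynomial training cost has not been optimized, and Adam is not covered. Whether unconstrained descent is optimal for slowly decaying spectra remains open. For general generators, the surrogate fitting error in Corollary 5.1 requires a separate analysis.

## Appendix A. Empirical and Gaussian $L^1$ Estimates

We use the notation of Section 4.2. The first lemma combines offset symmetrization [16] with a regularized form of Talagrand's argument for discretizing $L^1$ norms [20]. A related discretization is used in [18] to adjust quadrature weights.

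**Lemma A.1.** *Let $V_j(x)$ be $\mathcal G$-measurable linear maps from $H$ to a Euclidean space, with $\mathbb E\|V_j(\xi_j)\|_{\rm HS}^k\le C$, and put $A=\mathbb EP(V^*V)$. Let $\psi$ be real-valued and 1-Lipschitz with $\psi(0)=0$, and let $\kappa\in(0,1]$. Then*

$$\Delta=\sup_{\|h\|\le1}\big\{(P_M-P)\psi(Vh)-\kappa(P_M+P)|Vh|\big\}$$

*satisfies $\mathbb E\Delta^2\le C\kappa^{-2}M^{6/k}\Lambda_M(A)$.*

**Proof.** *Step 1: Symmetrization.* Abbreviate $V_j=V_j(\xi_j)$, $v_j=\|V_j\|_{\rm HS}$ and $v_*=\max_jv_j$. For independent random signs $\varepsilon_j$, let

$$Z_\kappa=\max_{\|h\|\le1}\sum_j\big[\varepsilon_j\psi(V_jh)-\kappa|V_jh|\big]\ge0.$$

Express $P$ through an independent copy $\xi'$ and apply Jensen's inequality. The penalty is unchanged when $\xi_j$ and $\xi_j'$ are exchanged. Random exchanges therefore give $\mathbb E\Delta^2\le4M^{-2}\mathbb EZ_\kappa^2$.

*Step 2: Reduction to a first moment.* Condition on the $V_j$. Let $h^*$ attain $Z_\kappa$, and put $z=\mathbb E_\varepsilon Z_{\kappa/2}$. Testing $Z_{\kappa/2}$ at $h^*$ shows that $\frac\kappa2\sum_j|V_jh^*|\le Z_{\kappa/2}$. By the Efron–Stein inequality,

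$$\operatorname{Var}_\varepsilon Z_\kappa\le2\,\mathbb E_\varepsilon\sum_j|V_jh^*|^2\le4v_*z/\kappa.$$

Hence $\mathbb E_\varepsilon Z_\kappa^2\le3z^2+2v_*^2/\kappa^2$. Moreover, $\mathbb Ev_*^2\le CM^{2/k}$.

*Step 3: Gaussian comparison.* Put $c_0=\sqrt{\pi/2}$. By Jensen's inequality, replacing each sign by $c_0$ times a standard Gaussian can only increase $z$. The Sudakov–Fernique inequality then gives

$$z\le\mathbb E_\zeta\sup_{\|h\|\le1}\Big\{c_0\langle\zeta,\mathbf Vh\rangle-\frac\kappa2\sum_j|V_jh|\Big\},$$

where $\mathbf Vh=(V_jh)_{j\le M}$ and $\zeta$ is a standard Gaussian vector in the product space.

Let $\tau=\kappa^{-2}M^{6/k}$ and $\Pi=\mathbf V\mathbf V^*(\mathbf V\mathbf V^*+\tau)^{-1}$. Splitting $\zeta=(\mathrm{Id}-\Pi)\zeta+\Pi\zeta$ yields

$$z\le c_0\,\mathbb E_\zeta\|\mathbf V^*(\mathrm{Id}-\Pi)\zeta\|+\sum_jv_j\,\mathbb E_\zeta\big(c_0|(\Pi\zeta)_j|-\kappa/2\big)_+.$$

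Summing over the eigenvalues $s$ of $\mathbf V^*\mathbf V$, we find

$$\mathbb E_\zeta\|\mathbf V^*(\mathrm{Id}-\Pi)\zeta\|^2=\sum_s\frac{s\tau^2}{(s+\tau)^2}\le S(\mathbf V^*\mathbf V,\tau).$$

Since $\Pi^2\preceq\mathbf V\mathbf V^*/\tau$, the Gaussian block $(\Pi\zeta)_j$ has second moment at most $v_j^2/\tau$. We use $(x-\kappa/2)_+\le(2x/\kappa)^{k/2-1}$ for $x\ge0$, the dimension-free equivalence of Gaussian moments, and $(\kappa\sqrt\tau)^{k/2-1}\ge M$. These give

$$z\le c_0S(\mathbf V^*\mathbf V,\tau)^{1/2}+\frac CM\sum_jv_j^{k/2}.$$

Finally, $\mathbb E\mathbf V^*\mathbf V=MA$. Concavity and (2.2) give $\mathbb Ez^2\le C(S(MA,\tau)+1)\le C\tau M^2\Lambda_M(A)$. Together with Steps 1 and 2, this proves the lemma. ∎

The second lemma is a Gaussian inequality of Landau–Kolmogorov type. Its first step is the Maurey–Pisier rotation argument.

**Lemma A.2.** *Let $\phi$ be as in the proof of Proposition 4.2. Put $x_l=P|D^l\phi|$ and $\widehat K=(PB^2)^{1/2}$. Then $P|\phi|\le\frac\pi2x_1$ and, for $M\ge M_0(k)$,*

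$$\sum_{l=2}^{k-1}a^lx_l\le\frac{ax_1}{100}+\frac{C\widehat K}M.$$

**Proof.** *Step 1: Smoothing estimates.* For a tensor-valued $G$, put $O_tG(x)=\mathbb EG(x\cos t+Z\sin t)$. If $X,Z\sim\gamma$ are independent, then $X\cos t+Z\sin t$ and its $t$-derivative are independent standard Gaussians. Integrating along this rotation gives

$$\|G-O_tG\|_{L^1(\gamma)}\le t\,\|DG\|_{L^1(\gamma)}.$$

The choice $t=\pi/2$ proves the first claim.

For $t\in(0,1]$, integration by parts gives $O_t(DG)(x)=\mathbb E[G(x\cos t+Z\sin t)\otimes Z]/\sin t$. Test this against a tensor $V$ with $|V|=1$. All moments of $|VZ|$ have dimension-free bounds, so Hölder's inequality gives $\|O_tDG\|_{L^1}\le C_\nu t^{-1}\|G\|_{L^\nu}$ for every $\nu>1$.

Apply the first estimate to $D^l\phi_j$ and the second to $G=D^{l-1}\phi_j$, and average over $j$. For $2\le l<k$ we obtain

$$x_l\le tx_{l+1}+C_\nu t^{-1}\big(P|D^{l-1}\phi|^\nu\big)^{1/\nu}.$$

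*Step 2: Consecutive ratios.* We may assume $\widehat K>0$. Let $y_l=x_l+\widehat K/M$, so that $\widehat K/M\le y_l\le2\widehat K$. Take $\vartheta=1/(2k^2)$ and $1/\nu=1-\vartheta/2$. Interpolation between $L^1$ and $L^2$ gives

$$(P|D^{l-1}\phi|^\nu)^{1/\nu}\le y_{l-1}^{1-\vartheta}\widehat K^\vartheta\le M^\vartheta y_{l-1}.$$

Hence $y_l\le ty_{l+1}+(C_\nu+1)M^\vartheta t^{-1}y_{l-1}$. With $t=\min\{1,y_l/(2y_{l+1})\}$ and $\Gamma=4(C_\nu+1)M^\vartheta$, this implies

$$\frac{y_l}{y_{l-1}}\le\Gamma\max\Big\{1,\frac{y_{l+1}}{y_l}\Big\}.\tag{A.1}$$

*Step 3: A discrete maximum principle.* Let $Q=1/(200a)$. For large $M$ we have $Q\ge\Gamma^{2k}$, because $\Gamma^{2k}=CM^{1/k}$. Suppose that the sequence $y_lQ^{-l}\Gamma^{l^2}$, $1\le l\le k$, has a maximum at an interior index $l$. Then

$$y_l/y_{l-1}\ge Q\Gamma^{1-2l},\qquad\max\{1,y_{l+1}/y_l\}\le Q\Gamma^{-1-2l},$$

which contradicts (A.1). So the maximum is at an endpoint, and $y_l\le Q^{l-1}y_1+\Gamma^{k^2}Q^{l-k}y_k$. Since $\Gamma^{k^2}a^k=CM^{-3/2}$, we conclude that

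$$a^ly_l\le200^{1-l}ay_1+C\widehat KM^{-3/2}.$$

Summation over $2\le l<k$ completes the proof. ∎

## Appendix B. The Unconstrained Gradient Flow

**Proof of Theorem 4.5.** The argument linearizes at the initialization, as in lazy training [11]. We may assume $E>0$, since otherwise $F$ is constant. Let $J_\theta v=M^{-1}\sum_jDF(\theta_j)v_j$, $\widehat A=J_\xi J_\xi^*$ and $r_0=r(\xi)$.

The independent positive operators $(A+\lambda)^{-1/2}DF(\xi_j)DF(\xi_j)^*(A+\lambda)^{-1/2}$ have norm at most $1/\lambda$ and expected trace at most $S(A,\lambda)/\lambda$. Their average thus has Hilbert–Schmidt variance at most $S(A,\lambda)/(\lambda^2M)\le\delta/4$. By Chebyshev's inequality, $\widehat A+\lambda\succeq\frac12(A+\lambda)$ with probability at least $1-\delta$.

The Poincaré inequality gives $\Sigma_F\preceq A$, so $\mathbb E\,\lambda\langle r_0,(A+\lambda)^{-1}r_0\rangle\le S(A,\lambda)/M$. By Markov's inequality, with probability at least $1-2\delta$,

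$$\min_v\big\{\|r_0+J_\xi v\|^2+\lambda|v|_M^2\big\}=\lambda\langle r_0,(\widehat A+\lambda)^{-1}r_0\rangle\le E^2.$$

On this event, let $v$ be the minimizer and put $\theta^*=\xi+v$ and $\ell=E/\sqrt\lambda$. Then $|v|_M\le\ell$, and the hypothesis says that $\ell^{1+\alpha}\le E$. Taylor's formula and Jensen's inequality give

$$\|r(\theta')-r(\theta)-J_\theta(\theta'-\theta)\|\le|\theta'-\theta|_M^{1+\alpha}.$$

In particular, $\|r(\theta^*)\|\le2E$. Along the flow,

$$\frac12\frac d{dt}|\theta-\theta^*|_M^2=\langle r,J_\theta(\theta^*-\theta)\rangle\le-\|r\|\big(\|r\|-2E-|\theta-\theta^*|_M^{1+\alpha}\big).$$

As long as $\|r\|>4E$, the distance to $\theta^*$ stays at most $\ell$, and the right-hand side is at most $-4E^2$. This can last no longer than $\ell^2/(8E^2)=1/(8\lambda)$. The loss is nonincreasing, so $\|r\|\le4E$ afterwards. ∎
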